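# The Exact Worst Case of the Perspective Cut-off Ratio for Real Powers of Linear Forms on a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disjunction between the origin and a simplex, with a convex cost $f$, has a tight perspective relaxation and a weaker but more tractable naïve relaxation. Xu and Lee bounded from below the fraction of the naïve volume that the perspective relaxation removes, for even powers of a linear form, and asked for a better bound. We determine the optimal bound and its extremal instances for $f(\mathbf x)=|\mathbf c^\top\mathbf x|^q$, in every dimension $d\ge2$ and for every real $q\ge2$. For even $q$, this gives the best constant comparing the complete homogeneous symmetric polynomial with the power sum. For $1<q<2$, we find the underlying constant exactly when $d$ is odd, and within a factor $1+1/d$ when $d$ is even.

## 1 Introduction

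In many mixed-integer nonlinear models, a binary variable decides whether a vector $\mathbf x$ is zero or lies in a given polytope, where it incurs a convex cost $f(\mathbf x)$. The perspective relaxation is the convex hull of this disjunction, but it usually calls for a conic solver. The naïve relaxation does not, so one wants to know how much weaker it is. Lee, Skipper and Speakman [LSS22] measured the loss by volume in the univariate case. Xu and Lee treated simplices [XL22] and boxes [XL24].

For $f(\mathbf x)=(\mathbf c^\top\mathbf x)^q$ on a $d$-simplex, Xu and Lee bound the relative loss from below. Their bound is sharp when $\mathbf c^\top\mathbf x\ge0$ on the simplex [XL22, Thm. 4.6]. When the sign may change and $q$ is even, their bound [XL22, Thm. 4.9] rests on an inequality
$$h_q(x_0,\dots,x_d)\ge\gamma\sum_{j=0}^d x_j^q,\tag{1}$$
where $h_q$ is the complete homogeneous symmetric polynomial. They take $\gamma=1/(2^{q/2}(q/2)!)$ from Hunter [Hun77]. They also show that $\gamma=1/2$ is valid for $q=2$, for $d=1$, and for $(d,q)=(2,4)$, and leave the general case open.

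Several later results bear on (1). Garcia and Volčič [GV25] found the best constant for noncommuting variables. It gives $\gamma=\binom{q+d}{d}/(N(N+\Delta))$, where $N=\binom{q/2+d}{d}$ and $\Delta$ is $1$ or $d$ according as $q/2$ is odd or even. Brazitikos and Pandis [BP25] minimized $h_q$ on the Euclidean sphere (for an even number of variables) and on the $\ell_\infty$ sphere. The latter result locates the best $\gamma$ within a factor $d+1$. Brazitikos, Tang and Tkocz [BTT26] extended Hunter's bound to real $q\ge2$. None of these determines the best constant in (1).

**Organization and contributions.** Section 2 reduces the volume comparison to a version of (1) with a real exponent. Section 3 solves that problem for all $q>2$ (Theorem 3.7): the best constant is
$$\min\left\{\frac12,\ \frac{\binom{q+d}{d}}{\tau^q+q\tau+q+d}\right\},$$
where $\tau$ is the root of an explicit monotone equation. It also treats $1<q<2$. Section 4 gives the optimal volume bound (Theorem 4.1), extends it to polytopes and further costs, and finds its asymptotics. Section 5 lists what remains open.

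**Notation.** Throughout, $d\ge2$ and $\binom{q+d}{d}:=\Gamma(q+d+1)/(d!\,\Gamma(q+1))$. We write $t^{[m]}$ for $m$ copies of $t$, and $g[u_0,\dots,u_k]$ for a divided difference. By the Hermite–Genocchi formula, the latter is the mean of $g^{(k)}/k!$ over all convex combinations of the $u_i$. The variables $E,E',E_0,E_1,\dots$ are independent exponentials with mean 1.

Let $J=\operatorname{conv}\{\mathbf v_0,\dots,\mathbf v_d\}\subset\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$ be a $d$-simplex. Let $f$ be convex with $f(\mathbf 0)=0$, and let $\mu$ be its affine interpolant at the vertices. The *perspective relaxation* is
$$P(f,J):=\operatorname{cl}\{(\mathbf x,y,z):\ z\mu(\mathbf x/z)\ge y\ge zf(\mathbf x/z),\ \mathbf x\in zJ,\ 0<z\le1\}.$$
Replacing $zf(\mathbf x/z)$ by $f(\mathbf x)$ gives the *naïve relaxation* $P^0(f,J)$. The *cut-off ratio* is $1-\operatorname{vol}P/\operatorname{vol}P^0$.

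## 2 Volumes of the two relaxations

For $q$-homogeneous $f$, the volume formulae in [XL22, Lem. 4.1 and Thm. 4.2] give
$$1-\frac{\operatorname{vol}P}{\operatorname{vol}P^0}=\frac{q-1}{(q+d+1)\int_J\mu\big/\int_Jf-(d+2)}.\tag{2}$$
For $q>1$ and nonzero $\mathbf x\in\mathbb R^{d+1}$, put
$$S(\mathbf x):=\sum_jx_jE_j,\qquad H(\mathbf x):=\frac{\mathbb E|S(\mathbf x)|^q}{\Gamma(q+1)},\qquad Q(\mathbf x):=\frac{H(\mathbf x)}{\|\mathbf x\|_q^q},\qquad\gamma(d,q):=\min Q.$$
For even $q$, it is well known that $H=h_q$.

For $a,b>0$, the variable $aE-bE'$ is a mixture of $aE$ and $-bE$ with weights proportional to $a$ and $b$. Hence
$$H(a,-b,0^{[d-1]})=\frac{a^q+b^q}2+\frac{(a-b)(a^q-b^q)}{2(a+b)},\tag{3}$$
and so $\gamma(d,q)\le1/2$. Because $Q\ge1$ on nonnegative vectors, every minimizer of $Q$ has entries of both signs.

**Lemma 2.1.** *The minimum cut-off ratio of $f(\mathbf x)=|\mathbf c^\top\mathbf x|^q$, over all $\mathbf c\ne\mathbf 0$ and all $J$, is*
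$$\varrho(d,q):=\frac{(q-1)(d+1)}{(q+d+1)\binom{q+d}{d}/\gamma(d,q)-(d+1)(d+2)}.$$
*It is attained exactly when $(\mathbf c^\top\mathbf v_j)_{j=0}^d$ minimizes $Q$.*

*Proof.* The vector $(E_j/\sum_kE_k)_j$ is uniform on the standard simplex and independent of $\sum_kE_k$. Hence $\int_Jf=\operatorname{vol}(J)H((\mathbf c^\top\mathbf v_j)_j)/\binom{q+d}{d}$. Also $\int_J\mu=\operatorname{vol}(J)\sum_jf(\mathbf v_j)/(d+1)$. Substitute these in (2).

Every nonconstant vector of vertex values occurs. Indeed, take $\mathbf c=\mathbf e_1-\mathbf e_2$ and any simplex with these values, and translate the simplex along $\mathbf 1$ into the positive orthant. ∎

## 3 Minimizing the integral over a simplex

Until Section 3.6, we assume $q>2$ and write
$$p:=q-1,\qquad r:=q-2,\qquad\phi(u):=u|u|^{r}.$$

### 3.1 Sums of exponential variables

Let $g$ be $C^1$ with $g'$ of polynomial growth, and put $\hat g(u):=\mathbb Eg(S(\mathbf x)+uE)$. Integration by parts gives
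$$\hat g[u,v]=\mathbb Eg'(S(\mathbf x)+uE+vE'),\tag{4}$$
including when $u=v$. This is [BTT26, Lem. 7], and its use at critical points goes back to [Hun77].

**Lemma 3.1.** *Let $k>0$, let $\mathbf x$ have an entry $a>0$, and put $M(u):=\mathbb E|S(\mathbf x)+uE|^k$. Then $uM'(u)<kM(u)$ for $0<u\le a$.*

*Proof.* Differentiating the density of $uE$ gives $uM'(u)=\mathbb E|S(\mathbf x)+uE+uE'|^k-M(u)$. By characteristic functions, $aE$ has the law of $uE+\varepsilon aE'$, where $\varepsilon$ is an independent Bernoulli variable with mean $1-u/a$. After conditioning and scaling, it therefore suffices to show that
$$I:=\int_0^\infty|y+v|^k\big((k+1)v-v^2/2\big)e^{-v}\,dv>0\qquad\text{for all }y\in\mathbb R.$$
The weight in this integral equals $kve^{-v}+(v^2e^{-v}/2)'$. For $y\ge0$, integration by parts gives $I=k\int_0^\infty(y+v)^{k-1}v(y+v/2)e^{-v}dv>0$.

For $y=-A<0$, the range $v>A$ contributes $e^{-A}\Gamma(k+1)(k(k+1)-A^2)/2$. The range $v<A$ contributes
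$$k\int_0^A\big((A-v)^kv+(A-v)^{k-1}v^2/2\big)e^{-v}dv\ge e^{-A}\frac{A^{k+2}}{k+2}.$$
The resulting lower bound on $e^AI$ is smallest at $A_0=\Gamma(k+1)^{1/k}\le k+1$. There it equals $\frac k2\Gamma(k+1)\big(k+1-A_0^2/(k+2)\big)>0$. ∎

### 3.2 Optimality conditions

Let $\mathbf x$ be a critical point of $Q$, and let $\gamma:=Q(\mathbf x)$. Define
$$\psi(u):=\frac{\mathbb E\phi(S(\mathbf x)+uE)}{\Gamma(q)},\qquad G:=\psi-q\gamma\phi,\qquad V(u):=\sum_jx_j\phi[x_j,u].$$
By (4), $\partial_jH(\mathbf x)=\psi(x_j)$, so $G(x_j)=0$ for all $j$. As a function of $(\mathbf x,u)$, $\psi$ is $p$-homogeneous, and its $x_j$-derivative is $\psi[x_j,u]$. Euler's identity gives
$$u\psi'(u)+\sum_jx_j\psi[x_j,u]=p\psi(u),\tag{5}$$
or equivalently
$$uG'(u)+\sum_jx_jG[x_j,u]-pG(u)=-q\gamma V(u).\tag{6}$$

**Lemma 3.2.** *Suppose that the critical point $\mathbf x$ has no zero entry. Then:*

*(a) $(q+d)\psi(0)=q\gamma\sum_j\phi(x_j)$.*

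*(b) If $t<s$ are consecutive positive values among the entries, then $\int_t^s\omega V=0$, where $\omega(u):=u^{-q}\prod_j|1-x_j/u|$.*

*(c) For each $i$, we have $1/\gamma=\Lambda(\mathbf x/x_i)$, where*
$$\Lambda(\mathbf y):=q\int_0^1z^{p}\sum_j|y_j|^q\prod_{k\ne j}(1-zy_k)\,dz.$$

*Proof.* For (a), set $u=0$ in (6). For (b), equation (6) says that $(u\omega G)'=-q\gamma\omega V$ on $(t,s)$.

For (c), put $\Theta(u):=\psi(u)\phi(u)^{-1}\prod_j(1-x_j/u)$. By (5),
$$u\Theta'(u)=q\gamma|u|^{-q}\sum_j|x_j|^q\prod_{k\ne j}(1-x_k/u).$$
We have $\Theta(x_i)=0$ and $\Theta(\pm\infty)=1$. Integrate along $u=x_i/z$, $0<z\le1$. ∎

If $\mathbf x$ is a minimizer, the Hessian $\mathbf H$ of $H-\gamma\|\cdot\|_q^q$ at $\mathbf x$ is positive semidefinite, and $\mathbf H\mathbf x=\mathbf 0$ by homogeneity. By (4),
$$\mathbf H_{ij}=\psi[x_i,x_j]+\delta_{ij}G'(x_i).\tag{7}$$
In particular, $\mathbf H_{ij}=q\gamma\phi[x_i,x_j]$ when $x_i\ne x_j$. Testing with $\mathbf e_i-\mathbf e_j$ shows that
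$$G'(x_i)\ge0\quad\text{whenever the value $x_i$ is repeated.}\tag{8}$$
Testing with $(x_i\xi_i)_i$, where $\xi_i=\xi_j$ whenever $x_i=x_j$, and using $\mathbf H\mathbf x=\mathbf 0$, shows that
$$\sum_{i<j}\phi[x_i,x_j]\,x_ix_j(\xi_i-\xi_j)^2\le0.\tag{9}$$

### 3.3 Reduction to three values

Using a second variation such as (8) to isolate one entry is a familiar device; see, for example, [Zha26].

**Lemma 3.3.** *Up to permutation and nonzero scaling, every minimizer has one of the forms*
$$(1,-1,0^{[d-1]}),\qquad(-a,1^{[d]})\ \text{ with }a^p\ge d,\qquad(-a,1,t^{[d-1]})\ \text{ with }0<t<1<a.$$

*Proof.* Suppose that $\psi(0)\ge0$, and let $s$ be the largest entry. By (4), $\psi(u)=\psi(0)+uM(u)/\Gamma(p)$, with $M$ as in Lemma 3.1 for $k=r$. So $\psi(u)/u^p$ has negative derivative on $(0,s]$. Hence $s$ is the only zero of $G$ there, and $G'(s)<0$. By (8), exactly one entry is positive. Symmetrically, if $\psi(0)\le0$, then exactly one entry is negative.

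If some entry is zero, then $\psi(0)=0$, and (3) gives the first form. Otherwise, we may assume $\psi(0)\le0$. Then $\mathbf x=(-a,t_1,\dots,t_d)$ with all $t_j>0$. Lemma 3.2(a) gives $a^p\ge\sum_jt_j^p$, so every $t_j<a$.

Put $\ell(u):=\phi[-a,u]$. For $0<t,u<a$, write
$$\frac{\phi[t,u]}{\ell(u)}=\frac{\phi[t,u]}{\phi[a,u]}\cdot\frac{\phi[a,u]}{\phi[-a,u]}.$$
We have $\phi[t,u]=(tu)^{r/2}\sinh(py)/\sinh y$ with $y=\frac12\log(u/t)$. The function $\log(\sinh(py)/\sinh y)$ has second derivative $\sinh^{-2}y-p^2\sinh^{-2}(py)\ge0$. So the first factor is nondecreasing in $u$. The second factor is $\tanh(py)/\tanh y$ with $y=\frac12\log(a/u)$, which strictly increases with $u$.

Thus $V/\ell$ is strictly increasing on $(0,a)$. By Lemma 3.2(b), the $t_j$ take at most two values. If they take two values $t<s$, then $V(s)>0$. If $s$ has multiplicity $k$, then (6) gives $(k+1)sG'(s)=-q\gamma V(s)<0$. So $k=1$ by (8). ∎

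### 3.4 Excluding three values

In this subsection, suppose that $\mathbf x=(-a,1,t^{[m]})$ is a minimizer, where $m=d-1$ and $0<t<1<a$. Put
$$b:=1+mt,\qquad\theta:=\frac ab,\qquad\eta:=\frac{1-t^r}{r(1-t)},\qquad\chi(y):=\frac{y}{y+1}\cdot\frac{y^r-1}{r}.$$
The function $\chi$ increases from $0$ to $\infty$ on $[1,\infty)$. Define $a_0>1$ by $\chi(a_0)=t\eta$. With $\ell(u)=\phi[-a,u]$, we have $\phi[t,1]=1+rt\eta$ and $\ell(1)=1+r\chi(a)$. Hence
$$\kappa:=\phi[-a,t,1]=\frac{r(\chi(a_0)-\chi(a))}{a+t}.\tag{10}$$
Taking $\boldsymbol\xi=(0,mt,(-1)^{[m]})$ in (9) gives
$$V_*:=b\phi[t,1]-\theta\big(mt\ell(1)+\ell(t)\big)=(b-a)\phi[t,1]+\theta\kappa\big(a+1+mt(a+t)\big)\le0.\tag{11}$$

**Lemma 3.4.** *We have $a_0\le b$. Consequently $a\ge a_0$ and $\kappa\le0$.*

*Proof.* The second sentence follows from the first by (10) and (11). Suppose that $a_0>b$. Then (11) forces $a>b$. Let $\mathbf y:=(1,-1/b,(-t/b)^{[m]})$, whose entries sum to zero. The quantity $\Lambda(-\mathbf x/a)$ strictly decreases with $a$, so Lemma 3.2(c) gives $\Lambda(\mathbf y)>1/\gamma\ge2$. We obtain a contradiction by showing that $\Lambda(\mathbf y)\le2$.

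*Step 1: an auxiliary exponent.* For fixed $t$ and $m$, the difference $\chi(b)-t\eta$ strictly increases with the exponent, and it is negative at $r$. For $m=1$, it vanishes at exponent $2$. For $m\ge2$, it is positive at the exponent $s:=2/m\le1$. Indeed, there the inequality $y^{1-s}\le s+(1-s)y$ gives
$$t\eta\le\frac{t}{s+(1-s)t}<\frac{b(b-1)}{(b+1)(s+(1-s)b)}\le\chi(b),$$
where cross-multiplication reduces the middle inequality to $0<2t^2$.

So the difference vanishes at some $r^*>r$. Put $n:=2/r^*$. Then $n=1$ if $m=1$, and $n>m$ otherwise. As in (10), the second divided difference of $u|u|^{r^*}$ at $-b,t,1$ is zero. Hence there is an affine function $\lambda(z)=\lambda_0+\lambda_1z$ with $\lambda(1/y_j)=|y_j|^{r^*}$ for all $j$. It is increasing, and positive on $[z_0,\infty)$, where $z_0:=-b/t$.

*Step 2: counting zeros.* Let $\Pi(z):=\prod_j(1-zy_j)$. We claim that
$$h(z):=1-\Pi(z)-z^2\lambda(z)^n\ge0\quad\text{on }[0,1].\tag{12}$$
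The function $h$ vanishes at $z_0,-b,0,1$. For $m=1$, it is a polynomial of degree at most 3, so $h\equiv0$.

For $m\ge2$, write
$$g:=h'/z=-\Pi'/z-B,\qquad B:=(n+2)\lambda^n-n\lambda_0\lambda^{n-1}.$$
By Rolle's theorem, $g$ has a zero in each of $(z_0,-b)$, $(-b,0)$ and $(0,1)$.

For $k\le\lceil n\rceil$, the derivative $B^{(k)}$ has the sign of $(n+2)\lambda-(n-k)\lambda_0$. So the sequence $(B^{(k)}(z_0))_{k=0}^{\lceil n\rceil}$ has at most one sign change. The polynomial $\Pi'/z$ has degree $m<\lceil n\rceil$ and is divisible by $(z-z_0)^{m-1}$. It therefore affects only the two consecutive terms $k=m-1,m$. Hence $(g^{(k)}(z_0))_{k=0}^{\lceil n\rceil}$ has at most three sign changes.

Also, $g^{(\lceil n\rceil)}<0$ on $[z_0,\infty)$. In this situation, the Budan–Fourier theorem bounds the number of zeros of $g$ in $(z_0,\infty)$, with multiplicity, by the number of sign changes. So the three zeros are simple, and there are no others. Because $g(z)\to-\infty$ as $z\to\infty$, the function $h$ rises and then falls on $[0,1]$. This proves (12).

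*Step 3: power means.* Fix $0<z<1$. Because $\sum_jy_j=0$, the positive weights $\pi_j:=y_j^2\Pi(z)/(1-zy_j)$ satisfy
$$\sum_j\pi_j=-\Pi'(z)/z,\qquad\sum_j\pi_j/y_j=-\Pi'(z).$$
So the $\pi$-weighted mean of $|y_j|^{r^*}=\lambda(1/y_j)$ is $\lambda(z)$. By the power-mean inequality and (12),
$$z^p\sum_j\pi_j|y_j|^r\le-\Pi'\cdot(z^2\lambda^n)^{r/2}\le-\Pi'\cdot(1-\Pi)^{r/2}.$$
The right side has integral $2/q$ over $[0,1]$. Hence $\Lambda(\mathbf y)\le2$. ∎

Next we combine (11) with Lemma 3.2(b). All integrals in the rest of this subsection are over $(t,1)$. Put
$$\rho:=u^{-q-m-2}(1-u)(u-t)^m,\qquad F:=\phi[t,1,u]>0,$$
$$D:=u-t-mt(1-u),\qquad X_c:=(a+u)D+c(u-t)(1-u).$$
In particular, $X_b=(a+1)(u-t)-mt(a+t)(1-u)$.

**Lemma 3.5.** *We have $T:=\int\rho FX_a+\theta|\kappa|\int\rho X_b\ge0$.*

*Proof.* Newton interpolation gives
$$\phi[1,u]+mt\phi[t,u]=b\phi[t,1]+DF,$$
$$\ell(u)=\ell(t)+\kappa(u-t)-(u-t)(1-u)\frac{F-\kappa}{a+u}.$$
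Hence $(a+u)(V-V_*)=FX_a-\theta\kappa X_b$. Because $\omega=(a+u)\rho$, we get $T=-V_*\int\omega\ge0$. ∎

**Proposition 3.6.** *Unless $(d,q)=(2,4)$, no minimizer has the third form in Lemma 3.3.*

*Proof.* We show that $T<0$. For $\beta\in C^1[t,1]$, put
$$\mathcal A\beta:=\big[(m+1)t(1-u)-(u-t)(2+r(1-u))\big]\beta+u(u-t)(1-u)\beta'.$$
Then $\rho\mathcal A\beta=(u(u-t)(1-u)\rho\beta)'$, so $\int\rho\mathcal A\beta=0$. With $\nu:=m/(m+1)$, direct expansion gives, for any $\Phi\in C^1[t,1]$,
$$\frac{\Phi X_c+\nu\mathcal A[(a+u)\Phi]}{u-t}=(1-2\nu)(a+u)\Phi+(1-u)\big[(c+\nu u)\Phi-\nu(a+u)(r\Phi-u\Phi')\big].\tag{13}$$

**Case (i): $m\ge2$ and $r\ge1$.** The Hermite–Genocchi formula gives $uF'\le(r-1)F$. So for $\Phi=F$ and $c=a$, the right side of (13) is less than $(2-3\nu)(a+u)F\le0$. Hence $\int\rho FX_a<0$.

Because $a>1$, we have $X_b\le\frac{a+t}{1+t}Z$, where $Z:=2(u-t)-mt(1+t)(1-u)$. Take $\beta=(2+t+u)/3$. For $(m,r)=(2,1)$, we have $Z+\mathcal A\beta=-\frac23tu(u-t)$. Because $0<\beta\le1+t$, the expression $Z+\mathcal A\beta$ is nonincreasing in $m$ and $r$. So $\int\rho X_b\le0$, and $T<0$.

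**Case (ii): $m\ge2$ and $r<1$.** The function $\Omega:=(u-t)(1-u)F$ is an affine function minus $u^p$, so $u\Omega'-p\Omega$ is affine. Expanding, and then evaluating this affine function at $t$ and $1$, we get
$$FX_a+\mathcal A[(a+u)F]=(a+u)(u\Omega'-p\Omega)=(a+u)\big(F(t)\,t(1-u)-F(1)(u-t)\big).$$
Let $\langle\cdot\rangle$ denote the mean with weight $(u-t)\rho$, and put
$$w:=\langle1-u\rangle,\qquad R:=\Big\langle\frac{t(1-u)}{u-t}\Big\rangle,\qquad\zeta:=a+1-mR(a+t).$$
By Chebyshev's inequality for oppositely monotone functions,
$$\frac{T}{\int(u-t)\rho}<-\langle a+u\rangle\big(F(1)-RF(t)\big)+\theta|\kappa|\zeta.\tag{14}$$
Now use $\int\rho\mathcal A\beta=0$ with $\beta=1$ and with $\beta=u-t$. For the second choice, use also $u\ge r(u-t)$. This gives
$$R=\frac{2+rw}{m+1},\qquad w\le\frac{2(1-t)}{2+(m+1)t}.\tag{15}$$

Put $v:=t^{r-1}$, so that $r\eta(1-t)=1-tv$. The inequality $\sinh(ry)\le r\sinh y$ for $y\ge0$ gives $v\ge\eta^2$. From $F(1)=r(1-t\eta)/(1-t)$ and $F(t)+F(1)=pr\eta$, we get
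$$\eta F(1)-F(t)=\frac{rt(v-\eta^2)}{1-t}\ge0.$$
Also $F(1)\ge r/2$, because $\phi''\ge r$ on $(0,1]$.

We claim that $\eta R\le1$, that is, $2\eta-m\le1-r\eta w$. By (15),
$$1-r\eta w\ge\frac{t(2v+m+1)}{2+(m+1)t}>0,$$
so we may assume $2\eta>m$. Then $v\ge m^2/4$, and $r\le2/m$ because $r\eta\le1$. The quantity $\chi(b)$ is convex in the exponent. It is at most $(b-1)/2$ at exponent $0$, and it equals $b(b-1)/(b+1)$ at exponent $1$. Since $t\eta\le\chi(b)$ by Lemma 3.4,
$$2\eta-m\le\frac{rm^2t}{2+mt}\le\frac{2mt}{2+mt}\le\frac{5mt/2}{2+(m+1)t}.$$
The claim follows from $5m/2\le m^2/2+m+1$.

By (14), it now suffices to prove
$$\theta|\kappa|\zeta\le\tfrac r2(a+t)(1-\eta R).\tag{16}$$
We may assume $\zeta>0$. Put $\delta:=a-a_0\ge0$. Because $mR\ge4/3$, we have $a+3\zeta<3$, and so $\delta+3\zeta<2$.

On $[1,3]$ we have $\chi'(y)\le1-2/(y+1)^2\le7/8$. By (10) and $a_0\le b$, the left side of (16) is therefore at most $7r\delta\zeta/(8a_0)$. For the right side, $\eta/m\le\chi(a_0)/(a_0-1)\le a_0/(a_0+1)$, so
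$$(a+t)(1-\eta R)=a+t-\frac\eta m(a+1-\zeta)\ge\frac{\delta+a_0\zeta}{a_0+1}\ge\frac{\delta+\zeta}{2a_0}.$$
Finally, $2(\delta+\zeta)\ge(\delta+3\zeta)(\delta+\zeta)\ge7\delta\zeta$. This proves (16).

**Case (iii): $m=1$.** By Step 1 of Lemma 3.4, the inequality $a_0\le b$ means $r\ge2$. So $r>2$. By (13), $T=\frac12\int\rho\,(u-t)(1-u)\,\mathcal E$, where
$$\mathcal E:=\big[(2a+u)F-(a+u)(rF-uF')\big]+\theta|\kappa|\big[2b+u-r(a+u)\big].$$

Suppose first that $a\ge b$. Write $F=\kappa+(a+u)C$ with $C:=\phi[-a,t,1,u]$. Then
$$\mathcal E=(a+u)^2\big(uC'-(r-2)C\big)-|\kappa|(\theta-1)\big(r(a+u)-u\big).$$
By Hermite–Genocchi, $C$ is a positive multiple of $\mathbb E|S(-a,t,1)+uE|^{r-2}$. So Lemma 3.1 gives $\mathcal E<0$.

Suppose now that $a<b$. The function $F$ is a positive multiple of $\mathbb EW^k$, where $k:=r-1>1$ and $W:=E_1+tE_2+uE_3$. Let $A:=\mathbb EW^{k-1}$. The identity $\mathbb E[Eg(E)]=\mathbb E[g(E)+Eg'(E)]$ gives $A\le\mathbb E[E_jW^{k-1}]\le kA$ for $j=1,2,3$. Hence
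$$\frac{uF'}F=k-k\,\frac{\mathbb E[(E_1+tE_2)W^{k-1}]}{\mathbb EW^k}\le k-\frac b{b+u}<r-2+\frac u{a+u}.$$
So the first bracket in $\mathcal E$ is negative. From $\kappa\le0$, we get $a^r\ge1+rt\eta\ge1+t+t^2\ge e^t$. Thus $ra\ge r+t>2+t$. Together with $(r-1)u>t$, this makes the second bracket negative. ∎

### 3.5 The optimal constant

Consider the following equation in $\tau>0$:
$$\frac{\tau^q+q\tau+q+d}{\binom{q+d}{d}}=q\int_0^1z^{q-1}\Big(1+\frac z\tau\Big)^{d-1}\Big(1+\frac z\tau+\frac{d(1-z)}{\tau^q}\Big)dz.\tag{17}$$
The left side increases to $\infty$ and the right side decreases from $\infty$, so there is a unique root $\tau=\tau(d,q)$. Let $1/\gamma_*(d,q)$ be the common value of the two sides.

**Theorem 3.7.** *For $d\ge2$ and real $q>2$,*
$$\gamma(d,q)=\min\{1/2,\ \gamma_*(d,q)\}.$$
*Unless $(d,q)=(2,4)$, every minimizer is, up to permutation and scaling, $(1,-1,0^{[d-1]})$ or $(-\tau,1^{[d]})$. These have values $1/2$ and $\gamma_*$, respectively. If $q>2d/(d-1)$, then $\gamma_*<1/2$.*

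*Proof.* Suppose that $(-a,1^{[d]})$, with $a>0$, is a critical point. Apply Lemma 3.2(c) at the entries $1$ and $-a$. The first gives a sum of beta integrals equal to the left side of (17) at $a$, and the second gives the right side. So $a=\tau$, and the critical value is $\gamma_*$.

Such a critical point exists. By symmetry, a minimizer of $Q$ on the plane $\{(x,y^{[d]})\}$ is critical in $\mathbb R^{d+1}$. It has $xy<0$, because $Q(1,(-\epsilon)^{[d]})=1-d\epsilon+o(\epsilon)$.

The first assertions now follow from Lemma 3.3 and Proposition 3.6, together with $\gamma(2,4)=1/2$ [XL22, Prop. 4.10].

Finally, suppose that $(1,-1,0^{[m]})$ is a minimizer, with $m=d-1$. Then $\psi'(0)=1$. By (7) and $\mathbf H\mathbf x=\mathbf 0$, we have $\mathbf H_{0j}=q/2$ for all $j$, and $\mathbf H_{ij}=1+\delta_{ij}$ for $i,j\ge2$. Testing with $(m,0,(-1)^{[m]})$ gives $m(m+1-qm/2)\ge0$. That is, $q\le2d/(d-1)$. ∎

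### 3.6 Fourier formulae for small exponents

By scaling, there are constants $c_q>0$ with $|y|^q=c_q\int_0^\infty k_q(\xi y)\xi^{-q-1}d\xi$. Here $k_q(y)=1-\cos y$ for $0<q<2$, and $k_q(y)=\cos y-1+y^2/2$ for $2<q<4$. The first step of the next proof, which replaces a characteristic function by its modulus, also appears in [BTT26].

**Proposition 3.8.** *Let $1<q<2$ and $n:=d+1$, and put*
$$\gamma_0:=\frac{\Gamma((n+q)/2)}{n\,\Gamma(n/2)\,\Gamma(1+q/2)}.$$
*Then $\gamma(d,q)=\gamma_0$ for odd $d$, and $\gamma_0\le\gamma(d,q)\le(1+1/d)\gamma_0$ for even $d$.*

*Proof.* The characteristic function of $S(\mathbf x)$ has modulus $\prod_j(1+x_j^2\xi^2)^{-1/2}$. This is the characteristic function of $\sum_jx_jN_jN_j'$, where the $N_j,N_j'$ are independent standard Gaussians. Hence
$$\mathbb E|S(\mathbf x)|^q\ge\mathbb E|N_0|^q\;\mathbb E\Big(\sum_jx_j^2N_j^2\Big)^{q/2}\ge\frac{\|\mathbf x\|_q^q}{n}\,\mathbb E|N_0|^q\;\mathbb E\Big(\sum_jN_j^2\Big)^{q/2}.$$
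The second inequality holds because the middle term is a symmetric convex function of $(|x_j|^q)_j$. The right side equals $\Gamma(q+1)\gamma_0\|\mathbf x\|_q^q$.

For even $n$, equality holds at $(1^{[n/2]},(-1)^{[n/2]})$. For odd $n$, use that vector in $n-1$ coordinates, and note that $n\gamma_0$ increases with $n$. ∎

**Remark 3.9.** Both branches of Theorem 3.7 occur. Let $d=2$ and $2<q<4$. Then $H(\mathbf x)-\frac12\|\mathbf x\|_q^q$ is a positive multiple of $\int_0^\infty\Psi(\xi\mathbf x)\xi^{-q-1}d\xi$. With $s:=\sum_jx_j$ and $U:=\prod_j(1+x_j^2)$, the function $\Psi$ is
$$\Psi(\mathbf x)=\operatorname{Re}\prod_j\frac1{1-ix_j}-1+\frac{s^2}2+\frac12\sum_j\frac{x_j^2}{1+x_j^2}=\frac{(x_0x_1x_2)^2+s^2(U-1)}{2U}.$$
So $(1,-1,0)$ is the only minimizer up to symmetry, and $\gamma_*(2,q)>1/2$.

## 4 Comparing the naïve and perspective relaxations

### 4.1 The optimal bound

**Theorem 4.1.** *Let $d\ge2$, let $q\ge2$ be real, and let $f(\mathbf x)=|\mathbf c^\top\mathbf x|^q$ with $\mathbf c\ne\mathbf 0$. Then, for every $d$-simplex $J\subset\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$,*
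$$\frac{\operatorname{vol}P^0(f,J)-\operatorname{vol}P(f,J)}{\operatorname{vol}P^0(f,J)}\ge\frac{(q-1)(d+1)}{(q+d+1)K-(d+1)(d+2)},$$
*where $K:=(d+1)(d+2)$ for $q=2$, and*
$$K:=\max\Big\{2\tbinom{q+d}{d},\ \tau^q+q\tau+q+d\Big\}\qquad\text{for }q>2,$$
*with $\tau$ the root of (17). The bound is attained for every $d$ and $q$. If $q>2d/(d-1)$, equality holds exactly when $\mathbf c^\top\mathbf x$ is constant on a facet of $J$ and equals $-\tau$ times that constant at the opposite vertex.*

*Proof.* Combine Lemma 2.1 with Theorem 3.7. For $q=2$, use $2h_2(\mathbf x)=\sum_jx_j^2+(\sum_jx_j)^2$. ∎

The condition $q>2d/(d-1)$ covers every even exponent left open in [XL22]. For $1<q<2$, Lemma 2.1 and Proposition 3.8 give the same inequality with $K=\binom{q+d}{d}/\gamma_0$, and it is attained for odd $d$.

**Example 4.2.** The table gives rounded lower bounds on the cut-off ratio. The first row shows that the numerical counterexample in [XL22, Rem. 4.11] is, up to rounding, the global minimizer.

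| $(d,q)$ | $\tau$ | $\gamma(d,q)$ | bound of [XL22] | bound via [GV25] | optimal bound |
|---|---|---|---|---|---|
| $(3,4)$ | 2.761 | 0.460 | 0.0054 | 0.0118 | 0.0204 |
| $(2,6)$ | 1.857 | 0.465 | 0.0012 | 0.0153 | 0.0283 |
| $(2,10)$ | 1.630 | 0.411 | 0.000008 | 0.0045 | 0.0130 |

**Corollary 4.3.** *Let $q>1$. Replace $J$ by any full-dimensional polytope in $\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$, and $\mu$ by the concave envelope of $f$. Let $f(\mathbf x)=\int|\mathbf c^\top\mathbf x|^q\,d\sigma(\mathbf c)$ be finite and not identically zero, where $\sigma$ is a nonnegative measure. Then the cut-off ratio is at least $\varrho(d,q)$.*

*Proof.* Formula (2) remains valid for polytopes [XL24, Sec. 2]. The envelope is the piecewise affine interpolant of $f$ on a triangulation of the polytope. On each of its simplices, the proof of Lemma 2.1, integrated against $\sigma$, gives $(d+1)\gamma(d,q)\int\mu\le\binom{q+d}{d}\int f$. Sum over the simplices. ∎

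This covers $\|\mathbf A\mathbf x\|_q^q$ and, with a Gaussian $\sigma$, also $\|\mathbf A\mathbf x\|_2^q$.

### 4.2 Asymptotic behavior

**Theorem 4.4.** *(a) For fixed $d$, as $q\to\infty$,*
$$\gamma(d,q)\to2^{-d},\qquad\varrho(d,q)\sim\frac{(d+1)!}{(2q)^d}.$$

*(b) For fixed $q>2$, define $\alpha>0$ by $\int_0^\alpha y^{q-1}e^ydy=\Gamma(q)$. As $d\to\infty$,*
$$\gamma(d,q)\downarrow\frac{\alpha^q}{\Gamma(q+1)},\qquad\varrho(d,q)\sim(q-1)\Big(\frac\alpha d\Big)^q.$$

*Proof.* In both limits, eventually $\gamma=\gamma_*$, and then $\tau^{q-1}\ge d$ by Lemma 3.3.

(a) The right side of (17) is then at most $(1+1/\tau)^d\le2^d$. So $1\le\tau^q\le2^d\binom{q+d}{d}$, and $\tau\to1$. The density $qz^{q-1}$ concentrates at $1$, so the right side of (17) tends to $2^d$.

(b) Appending a zero entry shows that $\gamma(d,q)$ is nonincreasing in $d$. The left side of (17) gives $\gamma\sim(d/\tau)^q/\Gamma(q+1)$, so $d/\tau$ has a finite limit $\alpha'$. The right side tends to $q\int_0^1z^{q-1}e^{\alpha'z}dz$. Equating the two limits gives $\alpha'=\alpha$.

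The statements about $\varrho$ follow from Lemma 2.1. ∎

The sharp bound for nonnegative forms [XL22, Thm. 4.6] is asymptotic to $(d+1)!/q^d$. So allowing a change of sign costs only a factor $2^d$ for large $q$, whereas [XL22, Thm. 4.9] loses a factor $2^{q/2}(q/2)!$.

## 5 Conclusions

We found the smallest possible cut-off ratio for $|\mathbf c^\top\mathbf x|^q$, for all $d\ge2$ and all real $q\ge2$. For $q>2$, apart from the degenerate pair $(d,q)=(2,4)$, only two configurations of vertex values can be extremal. The same constant is optimal over all polytopes, and over all mixtures of $q$-th powers of linear forms.

One case is not settled exactly: for $1<q<2$ and even $d$, we determine $\gamma(d,q)$ only within a factor $1+1/d$. It would also be useful to know whether the optimality conditions of Section 3.2 have a counterpart for costs that are not homogeneous.

## References

[BP25] S. Brazitikos, C. Pandis. Sharp inequalities for symmetric polynomials, Hunter's conjecture, and moments of exponential random variables. arXiv:2512.12254.

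[BTT26] S. Brazitikos, C. Tang, T. Tkocz. Moments of sums of exponentials, beyond CHS. arXiv:2602.03058.

[GV25] S. R. Garcia, J. Volčič. A noncommutative generalization of Hunter's positivity theorem. arXiv:2503.12376.

[Hun77] D. B. Hunter. The positive-definiteness of the complete symmetric functions of even order. *Math. Proc. Cambridge Philos. Soc.* 82 (1977), 255–258.

[LSS22] J. Lee, D. Skipper, E. Speakman. Gaining or losing perspective. arXiv:2001.01435.

[XL22] L. Xu, J. Lee. Gaining or losing perspective for convex multivariate functions on a simplex. arXiv:2201.07150.

[XL24] L. Xu, J. Lee. Gaining or losing perspective for convex multivariate functions on box domains. arXiv:2404.07010.

[Zha26] H. Zhang. Proof of the Holevo–Utkin conjecture on sharp $\ell_p$ norms for zero-sum vectors. arXiv:2605.05243.
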